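# Dynamic Tracking of Slowly Moving Block Sparse Signals: The Exact Limit under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dynamic system that follows a moving signal can use its memory, while a static decoder cannot. This paper determines what that memory is worth. We consider a fixed Gaussian matrix in the proportional limit, Gaussian noise, and independent sub-Gaussian blocks of fixed length whose posterior mean is Lipschitz. Signal and noise keep their distribution and move slowly but otherwise arbitrarily, and the initial signal is approximately known. For almost every noise level, the best worst-case tracking error is the *smallest* fixed point of state evolution. The D-BSS network attains it for an exponentially long time once its activation function and gain are changed. Conversely, there is a slow motion, depending on the matrix, on which no algorithm does better. For Bernoulli–Gaussian blocks at low noise, the threshold for tracking is one measurement per nonzero entry. This includes a very sparse regime in which every static decoder is asymptotically no better than the zero estimate.

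*Keywords:* Block Structured Sparsity, Dynamic System, Tracking, State Evolution

## 1. Introduction

Block sparse recovery estimates a vector $a\in\mathbb R^N$ with few nonzero blocks from
$$y=\Phi a+\varepsilon,\qquad \Phi\in\mathbb R^{M\times N}.\tag{1}$$
Ren, Wei, Yu, Zhang and Sun [1] solve this problem with a dynamic system, D-BSS, which extends the Locally Competitive Algorithm (LCA) [2]. They suggest that it is well suited to continuously moving targets. However, its equilibria are Group-lasso solutions. On a slow input it forgets its past and acts as a static decoder.

Tracking bounds for the LCA hold under a restricted isometry property [3]. Modified-CS reuses the previous support, which weakens the isometry conditions when few entries are small or changing [4]. Message passing trackers perform well in experiments [5]. These works do not identify the best achievable error.

For static signals and Gaussian matrices, the theory is exact and is governed by a scalar map called state evolution. Approximate message passing (AMP) from an uninformed start reaches its *largest* fixed point [6]. Under the assumptions of [7, 8], the Bayes error is the fixed point that minimizes a certain potential. Spatial coupling can close the gap between them, but it changes the matrix [9].

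This paper shows that tracking is governed by the *smallest* fixed point $E_*$. The contributions, under the assumptions of Section 2.1, are as follows. Firstly, a network with the architecture of D-BSS, started from an approximation of the initial signal, follows every sufficiently slow motion. Its root mean square error is $\sqrt{E_*}$ up to a lag proportional to the speed. Secondly, no algorithm improves on $E_*$ for all slow motions, whatever its computing power. Thirdly, for very sparse Bernoulli–Gaussian blocks, the network succeeds at measurement rates where all static decoders fail.

Several ingredients have precedents. In statistical physics, the informed fixed point describes a metastable state [10]. Our stability proof uses Celentano's idea of applying a Gaussian comparison after AMP [11]. Local convexity in linear models was proved in [12] near the point reached by uninformed AMP. Our lower bound is related in spirit to the relaxation bounds for sparse graphs in [13]. Fixed-point equations for Langevin dynamics were derived in [14] under mixing assumptions, which we do not need. To our knowledge, the characterization of the tracking error is new.

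Section 2 presents the model and the network. Section 3 proves the matching bounds. Section 4 compares tracking with static recovery, and Section 5 concludes.

## 2. Dynamic Tracking of Block Sparse Signals

### 2.1. Moving Block Sparse Signals

Let $N=lm$, and let $a[s]\in\mathbb R^m$ and $\Phi[s]$ denote the $s$th block of entries and of columns. The block length $m$ is fixed, $M\to\infty$, and $l/M\to\alpha\in(0,\infty)$.

Under the **static law**, $\Phi$, $a$ and $\varepsilon$ are independent. The entries of $\Phi$ are i.i.d. $N(0,1/M)$, the blocks of $a$ are i.i.d. with law $\pi$, and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. We assume that $\pi$ is sub-Gaussian and not a point mass. Block sparsity corresponds to an atom of $\pi$ at zero.

A **motion of speed $\nu$** is a continuous random path $(a(t),\varepsilon(t))_{t\ge0}$ such that, for each integer $j\ge0$, the triple $(\Phi,a(j),\varepsilon(j))$ has the static law and
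$$\|a(t)-a(j)\|+\|\varepsilon(t)-\varepsilon(j)\|\le\nu\sqrt M\qquad(j\le t\le j+1).\tag{2}$$
The dependence between different times is arbitrary and may involve $\Phi$. The tracker observes $y(t)=\Phi a(t)+\varepsilon(t)$.

For example, redraw a small fixed fraction of the blocks and noise entries at each integer time, reject moves that are too large, and interpolate linearly. The signal is then essentially renewed within a time that does not depend on $M$.

Let $A\sim\pi$ and $Z\sim N(0,I_m)$ be independent, and put
$$\operatorname{mmse}(t)=\mathbb E\big\|A-\mathbb E[A\mid A+\sqrt tZ]\big\|^2,\qquad \Psi(E)=\alpha\operatorname{mmse}(\sigma^2+E).$$
The state evolution map $\Psi$ is positive, bounded, increasing and $C^1$. Let $E_*$ be its smallest fixed point, and define
$$\tau^2=\sigma^2+E_*,\qquad \beta=\sigma^2/\tau^2,\qquad X=A+\tau Z,\qquad h(x)=\mathbb E[A\mid X=x].$$
The function $h$ is the gradient of a smooth convex function. The standard identities for the Gaussian channel [15] give
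$$h'(X)=\tau^{-2}\operatorname{Cov}(A\mid X),\qquad \alpha\,\mathbb E\operatorname{tr}h'(X)=1-\beta,\qquad \alpha\,\mathbb E\operatorname{tr}\big(h'(X)^2\big)=\Psi'(E_*)=:\chi.\tag{3}$$

**Assumption A.** The function $h$ is $L$-Lipschitz for some $L\ge1$, and $\chi<1$.

The Lipschitz condition holds for compactly supported $\pi$ by (3). It also holds for Bernoulli–Gaussian blocks, where $h(x)$ is a multiple of $x$ times a logistic function of $\|x\|^2$.

The second condition holds for almost every $\sigma$. Indeed, $\chi\le1$ because $E_*$ is the first fixed point. Equality makes $\sigma^2$ a critical value of $t\mapsto t-\alpha\operatorname{mmse}(t)$, and these values form a null set by Sard's theorem.

### 2.2. Dynamic Approach

Apply $h$ block by block and put $J=I-\beta^{-1}\Phi^T\Phi$. The network is
$$\dot x=F(x,y(t)):=-x+Jh(x)+\beta^{-1}\Phi^Ty(t),\qquad \hat a(t)=h(x(t)).\tag{4}$$
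If $\beta=1$ and $h$ is block soft thresholding, this is D-BSS. With our choice the network can have several stable equilibria, and its memory lies in which one it occupies.

To start it, draw $\zeta\sim N(0,I_N)$ independently of everything else and consider the AMP recursion
$$x^0=a+\tau\zeta,\qquad r^j=y-\Phi h(x^j)+(1-\beta)r^{j-1},\qquad x^{j+1}=h(x^j)+\Phi^Tr^j,\tag{5}$$
with $r^{-1}=0$. The tracker receives a vector $\tilde a$ with $\|\tilde a-a(0)\|\le\nu\sqrt M$. It runs a fixed number $n_0$ of steps of (5) with $(\tilde a,y(0))$ in place of $(a,y)$, and sets $x(0)=x^{n_0}$. Some initial information is necessary, since without it a tracker facing a constant input is a static decoder.

Theorem 1 (Section 3.3) gives the accuracy and convergence rate of (4). Theorem 2 (Section 3.4) shows that this accuracy is optimal. Theorem 3 (Section 4) converts these results into measurement counts.

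## 3. Theoretical Analysis: Accuracy and Optimality

Constants $C$ depend only on $(\pi,\alpha,\sigma)$. Put $K=2+\sqrt{\alpha m}$, so that $\|\Phi\|\le K$ except with probability exponentially small in $M$.

### 3.1. An Approximate Equilibrium

We first study (5) under the static law. Write $e^j=h(x^j)-a$, and let $\approx$ denote equality of vectors up to $o_P(\sqrt M)$. The following form of state evolution is derived by the conditioning method of [16, 6].

**Lemma 1.** *Suppose Assumption A holds and fix $n$. There are matrices $G\in\mathbb R^{M\times(n+1)}$, $G'\in\mathbb R^{N\times(n+1)}$ and $\tilde\Phi\in\mathbb R^{M\times N}$ with i.i.d. $N(0,1/M)$ entries, independent of each other and of $(a,\varepsilon,\zeta)$, such that*
$$\|\Phi-GV^T-UG'^T-P_U^\perp\tilde\Phi P_V^\perp\|=o_P(1).\tag{6}$$
*Here $U$ and $V$ have $n+1$ orthonormal columns, whose spans contain $r^0,\dots,r^n$ and $e^0,\dots,e^n$ respectively. These matrices and the iterates up to $x^{n+1}$ are functions of $(a,\varepsilon,\zeta,G,G')$. For $0\le j\le n$,*
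$$r^j\approx\varepsilon-GV^Te^j,\qquad x^{j+1}\approx a+G'U^Tr^j.\tag{7}$$
*Moreover, $\|r^j\|^2/M\to\tau^2$ and $\|e^{j+1}\|^2/M\to E_*$ in probability. With probability tending to one,*
$$\|r^j-r^{j-1}\|+\|x^{j+1}-x^j\|\le C\chi^{j/2}\sqrt M\qquad(1\le j\le n).\tag{8}$$

*Proof.* Since $y-\Phi h(x^j)=\varepsilon-\Phi e^j$, the recursion uses $\Phi$ only through $\Phi e^0,\Phi^Tr^0,\Phi e^1,\dots$. Orthonormalize these queries to get $v_0,u_0,v_1,\dots$, choosing any new unit vector when a query is dependent on earlier ones.

After each query, the unexplored part of $\Phi$ is conditionally Gaussian. Hence
$$\Phi=\sum_{j=0}^n P^\perp_{u_0,\dots,u_{j-1}}g_jv_j^T+\sum_{j=0}^n u_jg_j'^{\,T}P^\perp_{v_0,\dots,v_j}+P_U^\perp\tilde\Phi P_V^\perp,$$
where each $g_j$ or $g_j'$ is Gaussian and independent of what was revealed before it. Each projection in the two sums changes its Gaussian vector by $O_P(M^{-1/2})$. This proves (6).

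The triples $(a[s],\zeta[s],\sqrt MG'[s])$ are i.i.d., where $G'[s]$ is the $s$th block of rows. Their empirical law converges in the Wasserstein distance $W_2$. Laws of large numbers therefore hold uniformly over bounded linear combinations of the columns of $\sqrt MG'$.

We prove (7) by induction. For $j=0$, we have $G'^Te^0\approx0$ and $\|e^0\|^2/M\to E_*$. For $j\ge1$, suppose that $x^j\approx a+G'U^Tr^{j-1}$ and $\|r^{j-1}\|^2/M\to\tau^2$. Then $\|e^j\|^2/M\to\Psi(E_*)=E_*$. Gaussian integration by parts and (3) give
$$G'^Te^j\approx(1-\beta)U^Tr^{j-1}.$$
In both cases, (6) yields $\Phi e^j\approx GV^Te^j+(1-\beta)r^{j-1}$, which is the first relation in (7). It follows that $\|r^j\|^2/M\to\tau^2$ and $G^Tr^j\approx-V^Te^j$. Thus $\Phi^Tr^j\approx-e^j+G'U^Tr^j$, which is the second relation.

Finally, let $Z_1,Z_2$ be standard Gaussian vectors with cross-covariance $cI_m$, independent of $A$. Expanding in Hermite polynomials and using $1-c^i\le i(1-c)$ gives
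$$\alpha\,\mathbb E\|h(A+\tau Z_1)-h(A+\tau Z_2)\|^2\le 2\tau^2(1-c)\chi.$$
By (7), this implies
$$\|r^{j+1}-r^j\|^2=\|e^{j+1}-e^j\|^2+o_P(M)\le\chi\|r^j-r^{j-1}\|^2+o_P(M).$$
Iterating and using (7) once more proves (8). □

### 3.2. Local Stability

The next lemma provides a stable region whose radius is proportional to $\sqrt M$.

**Lemma 2.** *Under Assumption A there are $\kappa,R,C_0>0$ with the following property. For every $n_0\ge1$ and $\eta>0$ there is $c>0$ such that, for large $M$ and with probability at least $1-e^{-cM}$ under the static law, $\|\Phi\|\le K$ and some point $x^*$ satisfies:*

*(a) $\|x^*-x^{n_0}\|\le C_0\chi^{n_0/2}\sqrt M$;*

*(b) $\|F(x^*,y)\|\le\eta\sqrt M$ and $\big|\,\|h(x^*)-a\|/\sqrt M-\sqrt{E_*}\,\big|\le\eta$;*

*(c) for all $x,x'$ within $R\sqrt M$ of $x^*$, the vectors $w=x-x'$ and $d=h(x)-h(x')$ obey*
$$\langle d,w\rangle-\langle d,Jd\rangle\ge\kappa\|d\|^2.\tag{9}$$

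*Proof.* Take $x^*=x^{n+1}$ for a large fixed $n\ge n_0$. We first prove the claims with probability tending to one, with $\eta/2,2\kappa,2R$ in place of $\eta,\kappa,R$.

*Step 1: (a) and (b).* By (5),
$$F(x^n,y)=x^{n+1}-x^n+\beta^{-1}(1-\beta)\Phi^T(r^n-r^{n-1}).$$
Since $F$ is Lipschitz, both claims follow from Lemma 1.

*Step 2: Gaussian comparison.* Put $\bar D=\int_0^1h'(x'+tw)\,dt$. Then $0\preceq\bar D\preceq LI$ and $d=\bar Dw$. For $d\ne0$, set $q=\bar D^{1/2}w/\|d\|$ and $v=\bar D^{1/2}q$, so that $\|v\|=1$. The left side of (9), divided by $\|d\|^2$, is
$$\|q\|^2-1+\beta^{-1}\|\Phi v\|^2\ \ge\ \max_{\|u\|\le2}\big\{\|q\|^2-1+2\langle u,\Phi v\rangle-\beta\|u\|^2\big\}.\tag{10}$$
It is at least $1$ if $\|q\|^2\ge2$. We may therefore minimize over the compact set of $(x,x',q)$ with $\|q\|^2\le2$ and $\|\bar D^{1/2}q\|=1$.

Gordon's inequality [17] says the following. In a min–max over compact sets with a continuous objective, replace the term $\langle u,\tilde\Phi v\rangle$ by $\|v\|\langle g,u\rangle+\|u\|\langle g',v\rangle$, where $g,g'$ have independent $N(0,1/M)$ entries. Then any lower tail probability of the original value is at most twice that of the new value.

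Apply this to $P_U^\perp u$ and $P_V^\perp v$, conditionally on $(a,\varepsilon,\zeta,G,G')$. By (6), up to a uniform $o_P(1)$, it replaces $\langle u,\Phi v\rangle$ by $\langle u,g_v\rangle+\langle v,g'_u\rangle$, where
$$g_v=GV^Tv+\|P_V^\perp v\|g,\qquad g'_u=G'U^Tu+\|P_U^\perp u\|g'.$$

*Step 3: the choice of $u$.* Let $\doteq$ denote equality up to $O(\chi^{n/2})+o_P(1)$, uniformly in $(x,x',q)$. Put
$$\hat r=r^n/\|r^n\|,\qquad \omega=\langle g_v,\hat r\rangle,\qquad u=g_v-\omega\hat r.$$
We have $\|g_v\|\doteq1$. By (7) and (8),
$$\langle u,g_v\rangle=\|u\|^2\doteq1-\omega^2,\qquad \omega\doteq-\frac{\langle v,e^{n+1}\rangle}{\tau\sqrt M}.$$
Define $z=g'_u+\omega e^{n+1}/(\tau\sqrt M)$, so that $\langle v,g'_u\rangle\doteq\langle v,z\rangle+\omega^2$. After completing the square, the comparison objective is, up to the same errors,
$$\|q+\bar D^{1/2}z\|^2-\langle z,\bar Dz\rangle-1+(2-\beta)(1-\omega^2)+2\omega^2.\tag{11}$$

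The vectors $g'_u$ and $G'U^Tr^n\approx x^*-a$ are combinations of the columns of $[G',g']$. Their coefficient vectors are orthogonal because $u\perp r^n$. Hence the empirical law of $(x^*[s],\sqrt Mz[s])$ is uniformly $o_P(1)$-close in $W_2$ to the law of
$$\big(X,\ \|u\|Z'+\omega(h(X)-A)/\tau\big),\tag{12}$$
where $Z'$ is an independent standard Gaussian vector. With $D=h'(x^*)$, the identities (3) give
$$\langle z,Dz\rangle\doteq(1-\omega^2)(1-\beta)+\omega^2\chi,$$
$$\|Dz\|^2\doteq(1-\omega^2)\chi+\omega^2\alpha\,\mathbb E\operatorname{tr}\big(h'(X)^3\big)\le\chi+L\omega^2.$$

In all but $8RM$ blocks, both $x$ and $x'$ are within $\sqrt R$ of $x^*$. The derivative $h'$ is bounded and continuous. The laws (12) are uniformly square integrable and do not depend on $n$. Therefore $\|(\bar D-D)z\|\le o_R(1)+o_P(1)$, where $o_R(1)\to0$ as $R\to0$, independently of $n$.

We also have
$$L\|q+\bar D^{1/2}z\|^2\ge\|v+\bar Dz\|^2\ge(1-\|\bar Dz\|)_+^2.$$
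Up to the errors above, (11) is thus at least
$$(1-\chi)\omega^2+L^{-1}\Big(1-\sqrt{\chi+L\omega^2}\Big)_+^2.$$
Since $\chi<1$, the minimum over $\omega$ is positive. Call it $4\kappa$. Choosing $R$ small and then $n$ large proves (c) with constant $2\kappa$.

*Step 4: exponential probability.* Let $\mathcal G$ be the event just obtained, together with $\|\Phi\|\le K$ and $\|a\|+\|\varepsilon\|+\|\zeta\|\le C\sqrt M$. Moving $(\sqrt M\Phi,a,\varepsilon,\zeta)$ a Euclidean distance $\eta'\sqrt M$ from $\mathcal G$ changes $x^*$ and $x^{n_0}$ by $O_n(\eta')\sqrt M$, and changes $J$ by $O(\eta')$. For small $\eta'$, claims (a)–(c) persist after doubling $C_0$.

It remains to show that this neighborhood of $\mathcal G$ has probability $1-e^{-cM}$. Write each block of $a$ as a measurable function of an independent Gaussian variable, and approximate this function in $L^2$ by a bounded Lipschitz one. Since $\pi$ is sub-Gaussian, Cramér's bound makes the resulting error in $a$ at most $\eta'\sqrt M/4$ outside an exponentially unlikely event. Gaussian isoperimetry, applied to $\mathcal G$ with this event removed, gives the claim. □

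### 3.3. Tracking Accuracy and Convergence Rate

**Theorem 1.** *Under Assumption A there are $n_0,\nu_0,\lambda,C>0$, depending only on $(\pi,\alpha,\sigma)$, with the following property. For every $\eta>0$ there is $c>0$ such that, for all large $M$ and every motion of speed $\nu\le\nu_0$, the network started as in Section 2.2 satisfies*
$$\left|\frac{\|\hat a(t)-a(t)\|}{\sqrt M}-\sqrt{E_*}\right|\le Ce^{-\lambda t}+C\nu+\eta\qquad\text{for all }0\le t\le e^{cM}\tag{13}$$
*with probability at least $1-e^{-cM}$.*

*Proof.* Fix $x^*$ as in Lemma 2. Put $w=x-x^*$, $d=h(x)-h(x^*)$ and $f(t)=F(x^*,y(t))$, so that $\dot w=-w+Jd+f$. Write $h=\nabla\psi$ on $\mathbb R^N$. As in the analysis of the LCA [18], we combine a Bregman term with a quadratic term:
$$\mathcal V=\psi(x)-\psi(x^*)-\langle h(x^*),w\rangle+\frac\mu2\|w\|^2,\qquad \mu=\frac{\kappa}{(1+K^2/\beta)^2}.$$
Then $\mu\|w\|^2\le2\mathcal V\le(L+\mu)\|w\|^2$. While $\|w\|\le R\sqrt M$, inequality (9) gives
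$$\dot{\mathcal V}\le-\kappa\|d\|^2-\mu\|w\|^2+\mu\|J\|\|w\|\|d\|+(\|d\|+\mu\|w\|)\|f\|\le-\frac\mu4\|w\|^2+C\|f\|^2.$$
Hence there are $C_1\ge1$ and $\lambda_1>0$ such that, as long as the state stays in this ball,
$$\|w(t)\|\le C_1e^{-\lambda_1(t-t_0)}\|w(t_0)\|+C_1\sup_{[t_0,t]}\|f\|.\tag{14}$$

Choose an integer $T_0$ with $C_1e^{-\lambda_1T_0}\le1/2$, and choose $n_0$ with $C_0\chi^{n_0/2}\le R/(8C_1)$. When $\|\Phi\|\le K$, the iterate $x^{n_0}$ is Lipschitz in $(a,y)$. Choose $\nu_0$ so that it changes by at most $R\sqrt M/(8C_1)$ over a time $T_0$, and also when $a(0)$ is replaced by $\tilde a$.

Apply Lemma 2, with a small accuracy $\eta'$, at every time $iT_0\le e^{cM}+T_0$. A union bound needs only the law at each of these times. For small $c$, it gives points $x_i^*$ for all of them with probability at least $1-e^{-cM}$.

We must check that these points lie on the same branch. By (a) and the choice of $\nu_0$, we have $\|x^*_{i+1}-x^*_i\|\le R\sqrt M$. Inside the ball, $F(x,y)-F(x',y)=-w+Jd$, so (9) implies
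$$\|x-x'\|\le(1+\|J\|/\kappa)\,\|F(x,y)-F(x',y)\|.$$
With (b) and (2), this improves the bound to $\|x^*_{i+1}-x^*_i\|\le C(\eta'+\nu)\sqrt M$.

Let $s_i=\|x(iT_0)-x_i^*\|/\sqrt M$, so that $s_0\le R/(4C_1)$. On the $i$th time interval, $\|f\|\le C(\eta'+\nu)\sqrt M$. Thus (14) gives
$$s_{i+1}\le s_i/2+C(\eta'+\nu).$$
By induction, throughout the $i$th interval,
$$\|x(t)-x_i^*\|/\sqrt M\le2^{-i}R/4+C(\eta'+\nu).$$
For small $\eta'$ and $\nu_0$ this is less than $R$. The state therefore never leaves the ball, which justifies the use of (14). Finally, (b), (2) and the Lipschitz property of $h$ give (13). □

### 3.4. Optimality

The converse does not use Assumption A.

**Theorem 2.** *For all $\nu,\eta>0$ there is $T$ such that, for all large $M$, some motion of speed $\nu$ has the following property. Every estimator $\hat a$ based on $\Phi$, $a(0)$ and the entire path $y(\cdot)$ satisfies*
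$$\frac1M\mathbb E\|\hat a-a(j)\|^2\ge E_*-\eta\qquad\text{for every integer }j\ge T.$$

We let the signal wander through its posterior distribution while $y$ stays constant. We then show that the information which survives this wandering cannot reduce the error below $E_*$.

**The chain.** We use orthogonal data augmentation [19]. Fix $\gamma\ge2K^2/\sigma^2$. Put $B=\gamma I-\Phi^T\Phi/\sigma^2$ if $\|\Phi\|\le K$, and $B=\gamma I$ otherwise. Starting from $a^0=a$, form
$$w^j=B^{1/2}a^j+\xi^j,\qquad \xi^j\sim N(0,I_N),$$
and draw $a^{j+1}$ from the posterior given $(\Phi,y,w^j)$. Put $\varepsilon^j=y-\Phi a^j$.

The chain preserves the static law. Its transition operator $P$ is a composition of two conditional expectations, so it is self-adjoint on $L^2(\Phi,y,a)$ with $0\preceq P\preceq I$.

When $\|\Phi\|\le K$, this posterior is a product measure. The block $a^{j+1}[s]$ is drawn from the law of $A$ given $A+Z/\sqrt\gamma=u^j[s]$, where
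$$u^j=a^j+\gamma^{-1}\big(\Phi^T\varepsilon^j/\sigma^2+B^{1/2}\xi^j\big).\tag{15}$$
Given $(\Phi,a^j)$, the last term has law $N(0,I/\gamma)$. Consequently $\|a^{j+1}-a^j\|^2\le3N/\gamma$ with probability tending to one.

**Frozen statistics.** In this subsection a *sequence of models* may have any sizes with $l/M\to\alpha$ and any entry variance $(1+o(1))/M$. Deleting one row or one block then gives another sequence of models.

Call a sequence of statistics $f(\Phi,y,a)$ *frozen* if, for some fixed $\gamma$, there are functions $\hat f$ with
$$f(\Phi,y,a)-\hat f(\Phi,y,a+\xi/\sqrt\gamma)\to0\quad\text{in probability},\tag{16}$$
where $\xi$ is an independent standard Gaussian vector. Define
$$E_0=\inf\liminf\alpha\,\mathbb E\|a[1]-f\|^2,\qquad S_0=\inf\liminf\mathbb E(\varepsilon_1-f)^2.$$
The infima run over all sequences of models and all frozen statistics, with values in $\mathbb R^m$ and $\mathbb R$ respectively.

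Since $\gamma I/2\preceq B\preceq\gamma I$, the vector $w^0$ can be simulated from $a+\xi/\sqrt\gamma$ and $\Phi$. Conversely, $a+\xi/\sqrt{\gamma/2}$ can be simulated from $w^0$ and $\Phi$.

**Lemma 3.** *Fix $\gamma$. Every sequence of models has a subsequence along which, for all $j$,*
$$\langle a^0,a^j\rangle/M\to c_j,\qquad \langle\varepsilon^0,\varepsilon^j\rangle/M\to c'_j\qquad\text{in }L^1.$$
*The limits are deterministic, nonnegative and nonincreasing in $j$. They satisfy $c_0-c_\infty\ge E_0$ and $c'_0-c'_\infty\ge S_0$.*

*Proof.* Write $a^0[s]$ as a function of a Gaussian seed, and $a^{i+1}[s]$ as a function of $u^i[s]$ and a new Gaussian seed. On $\{\|\Phi\|\le K\}$, these functions and the laws of their arguments do not depend on $M$.

Fix $j$ and $\eta>0$. Replace the functions by bounded Lipschitz $L^2$ approximations, starting with the last step and working backwards. Choose each so accurately that the later steps, whose Lipschitz constants are already fixed, magnify its error to at most $\eta\sqrt M/(j+1)$.

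Consider the event that $\|\Phi\|\le K$ and all input vectors have norm $O(\sqrt M)$. There, the modified iterates are $O(1)$-Lipschitz in $\sqrt M\Phi$ and the other Gaussian inputs. This uses (15) and the fact that the matrix square root is Lipschitz on $\{B\succeq\gamma I/2\}$. Their normalized inner products therefore concentrate. Letting $\eta\to0$ gives concentration for the original chain. Uniform integrability and a diagonal argument give the limits. Their sign and monotonicity follow from $0\preceq P\preceq I$.

Next let $g$ be $a[1]$ or $\varepsilon_1$, and put $f=P^ng$. The spectral theorem gives
$$\mathbb E\|g-f\|^2\le\langle g,(I-P^n)g\rangle_{L^2},$$
$$\mathbb E\|f-\mathbb E[f\mid\Phi,y,w^0]\|^2=\langle f,(I-P)f\rangle_{L^2}\le\frac{\mathbb E\|g\|^2}{2n}.$$
Let $n$ grow sufficiently slowly with $M$. The second line shows that $f$ is frozen. By exchangeability of blocks and of rows, the right side of the first line tends to $(c_0-c_\infty)/\alpha$ or to $c'_0-c'_\infty$. □

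**Lemma 4.** $E_0\ge E_*$.

*Proof.* We use a cavity argument, first on a row and then on a block. Let $\mathbb P$ be the static law. We pass to subsequences as needed and consider frozen statistics with bounded second moments.

*Step 1: one row.* Let $f$ be a scalar frozen statistic with parameter $\gamma$. Let $\varphi$ be the first row of $\Phi$, and put $\theta=\langle\varphi,a\rangle$. Define $\mathbb Q$ by replacing $y_1$ with an independent $N(0,\sigma^2)$ variable. Then
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\frac{y_1\theta}{\sigma^2}-\frac{\theta^2}{2\sigma^2}\Big).\tag{17}$$
The exponent is tight under both laws, so they are mutually contiguous. In particular, (16) holds and $f$ is tight under $\mathbb Q$.

Under $\mathbb Q$, keep $(\varphi,y_1)$ fixed and run the chain of the model without the first row, with parameter at least $2\gamma$. The pairs $(a^j,w^j)$ and $(a^{j+1},w^j)$ have the same joint law with $(\Phi,y)$. A single estimate simulated from $w^j$ therefore approximates $f$ at both $a^j$ and $a^{j+1}$. Thus $f$ is asymptotically constant along the chain.

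The row $\varphi$ is independent of this chain. By Lemma 3, the sequence $\theta^j=\langle\varphi,a^j\rangle$ converges in law to a stationary Gaussian sequence with covariances $c_j$. In the limit, write
$$\theta^j=\bar\theta+\tilde\theta^j,$$
where $\bar\theta$ is the time average. The Gaussian sequence $\tilde\theta^j$ has covariances $c_j-c_\infty\to0$, so it is mixing. Its variance is $W=c_0-c_\infty\ge E_0$.

Take a joint limit with $(f,y_1)$. Its law is unchanged when the sequence is shifted and $(f,y_1,\bar\theta)$ is held fixed. Averaging over shifts and applying the ergodic theorem shows that $\tilde\theta^0$ is independent of $(f,y_1,\bar\theta)$.

By Le Cam's third lemma [20], the limit law under $\mathbb P$ is this law multiplied by the density (17). Under it, $y_1=\bar\theta+\tilde\theta^0+\varepsilon_1$ with independent Gaussian summands. Also, $f$ is conditionally independent of $\tilde\theta^0$ given $(y_1,\bar\theta)$. By Fatou's lemma,
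$$\liminf\mathbb E(\varepsilon_1-f)^2\ge\operatorname{Var}(\varepsilon_1\mid\tilde\theta^0+\varepsilon_1)=\frac{\sigma^2W}{\sigma^2+W}.$$
Therefore
$$S_0\ge\frac{\sigma^2E_0}{\sigma^2+E_0}.\tag{18}$$

*Step 2: one block.* Now let $f$ be frozen with values in $\mathbb R^m$. Define $\mathbb Q$ by $y=\sum_{s\ge2}\Phi[s]a[s]+\varepsilon'$, where $\varepsilon'\sim N(0,\sigma^2I)$ is independent of $(\Phi,a)$. With $\theta=\Phi[1]^T\varepsilon'$,
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\frac{\langle a[1],\theta\rangle}{\sigma^2}-\frac{\|\Phi[1]a[1]\|^2}{2\sigma^2}\Big).\tag{19}$$
The laws are again mutually contiguous, and $\Phi[1]^T\Phi[1]\to I_m$.

Under $\mathbb Q$, run the chain of the model without the first block. Independently, update $a[1]$ by observing it in Gaussian noise of variance $1/\gamma$ and redrawing it from its posterior. This last chain has a positive transition density with respect to $\pi$, so it is ergodic. As before, $f$ is asymptotically constant.

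The vectors $\theta^j=\Phi[1]^T\varepsilon^j$ converge in law to $\bar\theta+\tilde\theta^j$. Here $\bar\theta\sim N(0,c'_\infty I_m)$, and $\tilde\theta^j$ is mixing with covariance $(\sigma^2-c'_\infty)I_m$. The product of an ergodic sequence and an independent mixing sequence is ergodic. Hence, in the limit, $a[1]$, $\tilde\theta^0$ and $(f,\bar\theta)$ are independent.

Multiply this law by the limit of (19) and integrate out $\tilde\theta^0$. The remaining density is
$$\exp\Big(\frac{\langle a[1],\bar\theta\rangle}{\sigma^2}-\frac{c'_\infty\|a[1]\|^2}{2\sigma^4}\Big).$$
Under $\mathbb P$, the pair $(f,\bar\theta)$ is thus equivalent to an observation of $a[1]$ in Gaussian noise of variance $\sigma^4/c'_\infty$. Lemma 3 and (18) give
$$c'_\infty\le\sigma^2-S_0\le\frac{\sigma^4}{\sigma^2+E_0}.$$
The noise variance is therefore at least $\sigma^2+E_0$, and Fatou's lemma yields $E_0\ge\Psi(E_0)$. Since $\Psi(0)>0$, the map $\Psi$ has a fixed point in $[0,E_0]$. □

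*Proof of Theorem 2.* Choose $\gamma$ so large that a step satisfies
$$\|a^{j+1}-a^j\|+\|\Phi(a^{j+1}-a^j)\|\le\nu\sqrt M\tag{20}$$
with probability tending to one. By reversibility, the minimum mean square error for $a^T$ given $(\Phi,y,a^0)$ is
$$\mathbb E\|a^0\|^2-\mathbb E\langle a^0,a^{2T}\rangle.\tag{21}$$
This quantity is nondecreasing in $T$.

For some fixed $T$, it is at least $(E_*-\eta/2)M$ for all large $M$. Otherwise, a diagonal choice of sizes would give a sequence of models with $c_0-c_\infty\le E_*-\eta/2$, contrary to Lemmas 3 and 4.

Now reject every step that violates (20). The rule is symmetric in the two states, so the chain stays reversible and stationary. It changes the first $2T$ steps with probability $o(1)$, and so changes (21) by $o(M)$. Formula (21) and its monotonicity hold for the modified chain as well. Linear interpolation gives a motion of speed $\nu$ with $y(t)$ constant. □

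**Remark 1.** Theorem 2 also rules out a squared error below $(E_*-2\eta)M$ with probability tending to one. Projecting such an estimator onto a ball of radius $C\sqrt M$ would contradict the theorem. Thus Theorems 1 and 2 match as $\nu\to0$, after a transient whose length does not depend on $M$.

**Remark 2.** For compactly supported $\pi$, no advantage over static recovery lasts beyond exponential time. When $\|\Phi\|\le K$ and $\|y\|\le C\sqrt M$, the posterior density with respect to $\pi^{\otimes l}$ lies between $e^{-CM}$ and $e^{CM}$. On this event, redraw one random block at each step from its conditional law, and otherwise do not move. Comparing Dirichlet forms with the product measure gives a spectral gap of at least $e^{-2CM}/l$. For $j\ge e^{3CM}$, knowing $a(0)$ therefore improves the static mean square error by only $o(M)$.

## 4. Comparison to Static Recovery

We now take Bernoulli–Gaussian blocks, $\pi=(1-p)\delta_0+pN(0,I_m)$. There are $k=pl$ active blocks on average. Write $M=\rho km$, so that $\rho$ is the number of measurements per nonzero entry. Then $\alpha=1/(\rho pm)$, and the zero estimate has error $\mathbb E\|a\|^2/M=1/\rho$.

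**Theorem 3.** *Fix $m$ and $\rho$.*

*(i) If $\rho>1$ and $\sigma^2\log^3(e/p)\to0$, then $E_*=(1+o(1))\,\sigma^2/(\rho-1)$.*

*(ii) If $\rho<1$, then $E_*\ge1/\rho-1$ for all $p$ and $\sigma$.*

*(iii) If $p\to0$, $\sigma\le1$ and $\log(1/\sigma)=o(\log(1/p))$, then every estimator based on $(\Phi,y)$ alone has $\mathbb E\|\hat a-a\|^2\ge(1-o(1))\,\mathbb E\|a\|^2$.*

*Proof.* In this proof, $C$ depends only on $m$ and $\rho$. Revealing whether a block is active gives
$$\operatorname{mmse}(t)\ge\frac{pmt}{1+t}.\tag{22}$$
Thus $E_*\ge E_*/(\rho(1+E_*))$. Since $E_*>0$, this proves (ii).

For (i), estimate $A$ by keeping $A+\sqrt tZ$ if its norm exceeds $\ell\sqrt t$, and returning zero otherwise. For $\ell\ge1$, the Gaussian tail bound and the bounded density of an active block give
$$\operatorname{mmse}(t)\le Cte^{-\ell^2/4}+pmt+Cp(\ell\sqrt t)^m\ell^2t.$$
By hypothesis we can choose $\ell$ with $\ell^2/\log(e/p)\to\infty$ and $\sigma\ell^3\to0$. Together with (22), this gives $\Psi(E)=(1+o(1))(\sigma^2+E)/\rho$ uniformly for $0\le E\le2\sigma^2/(\rho-1)$. Claim (i) follows.

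For (iii), independence of the blocks and the Gaussian entropy bound give
$$I(a[1];y\mid\Phi)\le\frac M{2l}\log\Big(1+\frac1{\rho\sigma^2}\Big)=o\big(p\log(1/p)\big).$$
Let $q=\mathbb P(a[1]\ne0\mid\Phi,y)$. The mutual information is at least $\mathbb E[q\log(q/p)-q+p]$, and the integrand is nonnegative. Hence $\mathbb E[q\mathbf 1_{q>\sqrt p}]=o(p)$, and so $\mathbb Eq^3=o(p)$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\big\|\mathbb E[a[1]\mid\Phi,y]\big\|^2\le\mathbb E\big[q\|a[1]\|^2\big]\le\big(\mathbb Eq^3\cdot\mathbb E\|a[1]\|^4\big)^{1/2}=o(p).$$
Since $\mathbb E\|a[1]\|^2=pm$, this proves (iii). □

The value $\sigma^2/(\rho-1)$ is the limiting error of least squares on the true support. As an example, fix any $\rho>1$, let $p$ be small, and take $\sigma$ of order $\log^{-2}(1/p)$ outside the null set of Section 2.1. Then (i) and (iii) hold together. On sufficiently slow motions, the network is about as accurate as a decoder that is told the current support. From the same current measurements, every static decoder recovers a vanishing fraction of the signal energy.

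Here $M\to\infty$ is taken first, and the admissible speed depends on $p$ and $\sigma$.

## 5. Conclusion

Under the Gaussian model and Assumption A, the smallest fixed point of state evolution is the optimal error for tracking slow motions from an approximately known start. A D-BSS network with a posterior mean activation approaches this error at a rate independent of the dimension and maintains it for an exponentially long time. For Bernoulli–Gaussian blocks at low noise, the threshold is one measurement per nonzero entry.

The optimality is a worst-case statement, and a tracker that knows a particular law of motion may do better. The best error at a given positive speed, and the extension to structured matrices such as those in direction-of-arrival estimation, remain open.
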